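# Reopening Alpha–Beta: a Bijective Proof of the Node Bound under Ideal Move Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Takizawa showed that reopening alpha–beta semi-strongly solves a finite game with integer utilities. He also showed that, under ideal move ordering, it visits $O(d\,b^{d/2})$ nodes of a uniform tree with fixed branching factor $b$ and depth $d$. We give a shorter, self-contained proof. Call a move a *deviation* if it is not first in the move order. Under ideal ordering, the search visits a node exactly when the deviating player changes at most once on the way to it. Such a line of length $n$ is determined by one marked deviation, if it has any, and at most $n/2$ other moves. This gives the bound and the exact node counts without solving a recurrence. Ties are allowed, and the upper bound does not need a uniform tree. We also prove correctness for every fixed move order, including the alpha–beta invariant on which it rests.

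## 1 Introduction

A game can be solved to different degrees (Allis 1994). A *weak* solution gives the value of the initial position and a strategy that secures it. A *strong* solution gives values and optimal moves at all reachable positions. Takizawa (2026) introduced an intermediate notion. A *semi-strong* solution covers the positions that can arise when one player, either the first or the second, always makes a designated optimal move.

To compute such solutions, Takizawa proposed *reopening alpha–beta*, a variant of principal variation search (Pearl 1980; Reinefeld 1983) with five kinds of nodes. His main theoretical result is that the algorithm is correct and visits $O(d\,b^{d/2})$ nodes of an ideally ordered uniform tree.

**An Informal Comparison of the Proofs.** The original proof of the bound, the only one we know, counts the five kinds separately at each level. It reduces five coupled recurrences to two of second order and solves each on even and on odd levels. We count all visited nodes together. Number the moves at each position from $0$. Apart from the all-zero line, the visited lines are exactly the words

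$$\cdots\,0\,*\,0\,*\;x\;0\,*\,0\,*\,\cdots$$

where $x\neq0$ and each $*$ is arbitrary. The location of $x$ accounts for the factor $d$, and the stars account for $b^{d/2}$. Table 1 compares the two arguments.

*Table 1. Steps of the two proofs. Numbers in the middle column refer to Takizawa (2026).*

| Step | Original proof | This paper |
|---|---|---|
| Shape of the ideally ordered search | Proposition 3.9, which assumes no ties and cites Knuth and Moore | Lemma 3.2, direct and with ties |
| Node count | Recurrences: Lemmas 3.5 and 3.6, Corollary 3.7, Appendices A.3 and A.4 | One word pattern (Section 3.3) |
| Correctness | Proposition 3.8, by cases on the kind, using the standard alpha–beta invariant | One inequality proved for all kinds (Section 3.4) |

The closest earlier argument is that of Knuth and Moore (1975). They also encode nodes as words, and their *critical positions* for ordinary alpha–beta are, in our terms, those reached with only one player deviating. Our description extends theirs by one change of player, and the inequalities in Lemma 3.2 adapt their analysis of cut and all nodes. The invariant used for correctness is the fail-soft condition of Fishburn (1983), written with $\min$ and $\max$ as in Nipkow (2024). Wesselink et al. (2025) and Escardó and Oliva (2026) give related correctness proofs for alpha–beta search.

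**Contributions.** The solution concept, the algorithm, the bound and the counts by kind are Takizawa's. We contribute the description of the ideally ordered search by a single change of deviating player, and the bijective count that follows from it. No outside result is used in the proofs.

## 2 Preliminaries and Definitions

We recall the setting of Takizawa (2026).

### 2.1 Game Model and Game-Theoretic Value

Two players alternate moves in a finite zero-sum game with perfect information and no chance, starting at $p_0$. Playing $m$ at $p$ leads to $p\cdot m$. A terminal position has an integer utility $V(p)$ for the side to move. At every other position,

$$V(p)=\max_m\,-V(p\cdot m).$$

We call $-V(p\cdot m)$ the *value of the move* $m$.

The moves at each position have a fixed order. The *canonical move* $m^\star(p)$ is the earliest move of value $V(p)$. The ordering is *ideal* if $m^\star(p)$ is always the first move; later moves may tie with it.

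A *node* is identified with its *line*, the sequence of moves leading to it from $p_0$. Its *depth* is the length of that line. The tree is *uniform* with parameters $b$ and $d$ if every non-terminal position has $b$ moves and every play has length $d$.

### 2.2 Semi-Strong Setting and the Certified Region

For a player $X$, let $R_X$ be the set of positions reachable from $p_0$ when $X$ makes only canonical moves and the opponent is unrestricted. The *certified region* is $R_{\mathrm{first}}\cup R_{\mathrm{second}}$.

**Definition 2.1 (Semi-strongly solved).** A game is *semi-strongly solved* once, for both players $X$, we know $V$ on $R_X$ and know $m^\star$ at the non-terminal positions of $R_X$ where $X$ moves.

### 2.3 Node Kinds and Certification Obligations

Each search call has a *kind* $k$. It passes the kind $k^+$ to a child searched as principal and $k^-$ to any other child, according to Table 2. The kinds $P,A',P'$ are *certified*, and $C,A$ are *auxiliary*.

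*Table 2. Child kinds.*

| $k$ | $P$ | $A'$ | $P'$ | $C$ | $A$ |
|---|---|---|---|---|---|
| $k^+$ | $P$ | $P'$ | $A'$ | $A$ | $C$ |
| $k^-$ | $A'$ | $C$ | $A'$ | $A$ | $C$ |

A call at $p$ has a window $(\alpha,\beta)$ and returns a number $r$. At a non-terminal position it also scores moves and selects one of them (Section 3.1). The obligations $\mathcal O_C$ and $\mathcal O_A$ are both

$$\min(V(p),\beta)\le r\le\max(V(p),\alpha).\tag{1}$$

Thus $r$ is a lower bound on $V(p)$ if $r>\alpha$, and an upper bound if $r<\beta$.

The certified obligations require $r=V(p)$. At a non-terminal position they also require the following.

- $\mathcal O_P$: the call selects $m^\star(p)$. Its subcalls meet $\mathcal O_P$ at $p\cdot m^\star(p)$ and $\mathcal O_{A'}$ at all other children.
- $\mathcal O_{A'}$: the call selects $m^\star(p)$, and a subcall meets $\mathcal O_{P'}$ at $p\cdot m^\star(p)$. Every other move is *refuted*, meaning that its score lies between its value and $V(p)$.
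- $\mathcal O_{P'}$: its subcalls meet $\mathcal O_{A'}$ at all children.

## 3 Methods

Section 3.1 states the algorithm and the theorem. Sections 3.2 and 3.3 prove the node bound. Section 3.4, which is independent of them, proves correctness.

### 3.1 Algorithm Description

*Algorithm 1. Reopening alpha–beta. The window endpoints are integers or $\pm\infty$, with $\alpha<\beta$.*

```
Search(p, α, β, k)
 1  if p is terminal: return V(p)
 2  if k is certified: (α, β) ← (−∞, +∞)
 3  s ← −∞
 4  for each move m at p, in order:
 5      a ← max(α, s)
 6      if m is not first:           t ← −Search(p·m, −a−1, −a, k⁻)
 7      if m is first or a < t < β:  t ← −Search(p·m, −β, −a, k⁺)
 8      s ← max(s, t)
 9      if s ≥ β: break
10  return s
```

The *score* of a move is the value of $t$ at line 8. The *selected* move is the last one searched at line 7. The *root search* is $\mathrm{Search}(p_0,-\infty,+\infty,P)$. All returned values are finite, $a$ is finite at the call on line 6, and $a<\beta$ throughout the loop. Hence every recursive window is valid.

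Algorithm 1 makes the same calls and returns the same values as Algorithm 2 of Takizawa (2026). That version stores $\max(\alpha,s)$ in $\alpha$ and returns it once it reaches $\beta$. Since initially $\alpha<\beta$, this happens exactly when $s\ge\beta$, and the value returned is then $s$. That version also forbids cutoffs at $P$ and $P'$, which is automatic because $\beta=+\infty$ there.

**Theorem 3.1 (Correctness and node count, after Takizawa).** *Consider a finite game with integer utilities and a fixed move order.*

*(a) Every call $\mathrm{Search}(p,\alpha,\beta,k)$ with $\alpha<\beta$ meets $\mathcal O_k$, and the root search semi-strongly solves the game.*

*(b) Suppose that the ordering is ideal, each position has at most $b$ moves, where $b\ge2$, and each play has length at most $d$. Then the root search makes at most*

$$N(n)=1+(b-1)\sum_{j=1}^{n}b^{\lfloor j/2\rfloor+\lfloor (n-j)/2\rfloor}\tag{2}$$

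*calls at depth $n$, and at most $d+1+4(b-1)\,d\,b^{d/2}$ calls in total. On a uniform tree, (2) is exact for $0\le n\le d$, and the total is $\Theta(d\,b^{d/2})$ for fixed $b$.*

### 3.2 Kinds and Generation Rules of Nodes

**Lemma 3.2 (Generation rules).** *Under ideal ordering, every non-terminal call of kind $k$ in the root search calls its first child once, with kind $k^+$. If $k=C$, it calls no other child. Otherwise it calls each other child once, with kind $k^-$.*

*Proof.* Every call returns exactly $V(p)$, whatever its window. Indeed, by induction from the leaves, each $t$ is the value of its move, and the first move has the largest value, $V(p)$. So $s=V(p)$ from the first move on. A later move has $t\le V(p)\le a$ and is not searched again at line 7. The loop breaks after the first move if $V(p)\ge\beta$, and otherwise never breaks.

Certified calls have $\beta=+\infty$, so it remains to show that

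$$V(p)\ge\beta\ \text{ at $C$-calls},\qquad V(p)\le\alpha\ \text{ at $A$-calls}.$$

We use induction from the root. Let the call at $p$, with variables $\alpha,\beta,a,s$, call a child $q$.

- If $q$ has kind $C$, it is either a later child, so that $a\ge s=V(p)$, or the first child of an $A$-call, so that $a=\alpha\ge V(p)$. Hence $V(q)\ge-V(p)\ge-a$, which is the upper end of its window.
- If $q$ has kind $A$, its parent is a $C$-call and breaks after the first move. Hence $V(q)=-V(p)\le-\beta$, which is the lower end of its window. ∎

### 3.3 Complexity Analysis

A *deviation* is any move other than the first one at its position.

**Lemma 3.3 (One change of player).** *Under ideal ordering, the root search visits a node if and only if, along the deviations of its line, the deviating player changes at most once.*

*Proof.* Follow Table 2 along a line. The kind is $P$ until some player $X$ deviates; let $Y$ be the opponent. The kinds then alternate between $A'$, with $Y$ to move, and $P'$, with $X$ to move, until $Y$ deviates. After that they alternate between $C$, with $X$ to move, and $A$, with $Y$ to move. By Lemma 3.2, the only moves omitted are the deviations at $C$-nodes. These are the deviations by $X$ that come after a deviation by $Y$. ∎

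*Proof of Theorem 3.1(b).* By Lemma 3.2, no node is called twice. Write a line of length $n$ as a word in $\{0,\dots,b-1\}^n$, with $0$ for a first move. Only the all-zero word has no deviation.

In any other line, take the player who deviates last, and call the index $j$ of that player's first deviation the *pivot*. By Lemma 3.3, the line is visited exactly when the opponent does not deviate after move $j$. So a visited line with pivot $j$ has a nonzero letter $x$ at index $j$, and zeros at $j-2,j-4,\dots$ and at $j+1,j+3,\dots$:

$$\underbrace{\cdots\,0\,*\,0\,*}_{j-1\text{ letters}}\;\;x\;\;\underbrace{0\,*\,0\,*\,\cdots}_{n-j\text{ letters}}$$

Conversely, every line of this form has pivot $j$ and is visited.

There are $b-1$ choices for $x$, and $b$ choices for each of the $\lfloor j/2\rfloor+\lfloor(n-j)/2\rfloor$ stars. Summing over $j$ gives (2). The count is exact on a uniform tree, where every word of length at most $d$ is a line.

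The number of stars lies between $n/2-1$ and $n/2$. Since $1/(1-b^{-1/2})<4$,

$$(b-1)\,d\,b^{d/2-1}\le\sum_{n=0}^{d}N(n)\le d+1+(b-1)\,d\sum_{n=0}^{d}b^{n/2}\le d+1+4(b-1)\,d\,b^{d/2}.\qquad\blacksquare$$

### 3.4 Correctness with Respect to Obligations

The move order is now arbitrary.

**Lemma 3.4 (Returned values and selected moves).** *Every call satisfies (1). A certified call returns $V(p)$. If $p$ is non-terminal, a certified call also searches every move, selects $m^\star(p)$ and refutes the others.*

*Proof.* We prove (1) by induction from the leaves, where it is clear. It suffices to use the window in force after line 2. For a certified call, (1) then says $r=V(p)$, which implies (1) for every window.

Consider a move of value $v$. By induction, searching it with window $(-c,-a)$ gives

$$\min(v,c)\le t\le\max(v,a).\tag{3}$$

Its final score satisfies (3) with $c=\beta$. This is immediate if the move is searched at line 7. Otherwise (3) holds with $c=a+1$, and either $t\ge\beta$, or $t\le a$ and hence $t\ge v$.

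Since $v\le V(p)$ and $a=\max(\alpha,s)$, the upper bound in (3) keeps $s\le\max(V(p),\alpha)$ throughout the loop. Moreover, the loop either breaks with $s\ge\beta$ or scores a move of value $V(p)$. In both cases it ends with $s\ge\min(V(p),\beta)$. This proves (1).

In a certified call the loop never breaks, $a=s$, and each score satisfies $v\le t\le\max(v,s)\le V(p)$. This gives the refutations. It also shows that line 8 replaces $s$ by $\max(s,v)$, so $a$ is the largest value among the earlier moves. By (3), the search at line 6 yields $t>a$ exactly when $v>a$. Thus line 7 searches exactly those moves that are strictly better than all earlier ones. The last of these is $m^\star(p)$. ∎

*Proof of Theorem 3.1(a).* Lemma 3.4 gives every requirement except those on subcalls. It also shows that a certified call searches the canonical child with kind $k^+$, and every child with kind $k^+$ or $k^-$. By Table 2,

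$$k\in\{P,A'\}\Rightarrow k^+\in\{P,P'\},\qquad k\in\{P,P'\}\Rightarrow k^+,k^-\in\{P,A'\},\qquad P^+=P.$$

So, by induction from the leaves, calls of kind $P$ or $A'$ meet $\mathcal O_{A'}$, calls of kind $P$ or $P'$ meet $\mathcal O_{P'}$, and calls of kind $P$ meet $\mathcal O_P$.

In particular, the root search meets both $\mathcal O_{A'}$ and $\mathcal O_{P'}$. Unfolding $\mathcal O_{A'}$ from $p_0$ follows the first player's canonical moves and all of the second player's moves. It therefore supplies the values and moves required on $R_{\mathrm{first}}$. Unfolding $\mathcal O_{P'}$ does the same on $R_{\mathrm{second}}$. ∎

## 4 Discussion

**Where the Factor $d$ Comes From.** Under ideal ordering, the certified nodes are those whose lines have no change of deviating player. They coincide with the critical positions of Knuth and Moore. The auxiliary nodes have exactly one change, and the factor $d$ counts the places where it can occur. Takizawa (2026, Sections 3.2.2 and 3.2.3) attributes this factor to the classical cut/all searches attached to $A'$-nodes. Summing their sizes also gives the upper bound, but requires separate counts of the $A'$-nodes and of the classical subtrees. The pivot replaces both counts and is exact.

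**Scope.** The node bound concerns Algorithm 1 under ideal ordering. It is neither a bound for other orderings nor a lower bound for other algorithms. Like the original analysis, it counts nodes of the game tree without a transposition table. We do not revisit Takizawa's rules for table reuse or his experiments.

## 5 Conclusions

Under ideal move ordering, reopening alpha–beta visits exactly the lines on which the deviating player changes at most once. Sorting these lines by their pivot gives $O(d\,b^{d/2})$ nodes when the branching factor is at most a fixed $b$ and the depth is at most $d$. On uniform trees it gives the exact count. Correctness for any fixed move order follows from the fail-soft inequality and the table of child kinds.

## Appendix A: Node Counts by Kind

The proof of Theorem 3.1 does not need the counts by kind, but they can be read from the same description. Take an ideally ordered uniform tree. Let $N_k(n)$ count the visited nodes of kind $k$ at depth $n$, where $1\le n\le d$, and put $h=\lfloor n/2\rfloor$. Depth $0$ contains only the root, of kind $P$.

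By the proof of Lemma 3.3, a node has kind $P$ if nobody has deviated. It has kind $A'$ if the sole deviating player made move $n$, and kind $P'$ if the sole deviating player is the other one. These players have made $\lceil n/2\rceil$ and $h$ moves respectively, so

$$N_P(n)=1,\qquad N_{A'}(n)=b^{\lceil n/2\rceil}-1,\qquad N_{P'}(n)=b^{h}-1.$$

A visited node has kind $A'$ or $C$ exactly when the player who deviated last made move $n$, that is, when its pivot satisfies $j\equiv n\pmod 2$. There are $\lceil n/2\rceil$ such pivots, each with $h$ stars. Hence

$$N_C(n)=\lceil n/2\rceil(b-1)b^{h}-\bigl(b^{\lceil n/2\rceil}-1\bigr)=h\,b^{h+1}-(h+1)\,b^{h}+1,$$

where the last equality holds whether $\lceil n/2\rceil$ is $h$ or $h+1$. Finally, Lemma 3.2 gives $N_A(n)=N_C(n-1)$. These are the formulas of Lemmas 3.5 and 3.6 of Takizawa (2026), in which depth $n$ is called level $n+1$.
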